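# Brownian Kernel Ladders: A Short Proof of the Structure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian kernel ladder is a hierarchy of reproducing kernel Hilbert spaces in which each kernel averages Brownian pullbacks along unit vectors of the previous space. The structure theorem of Mohammadigohari, Di Fatta, Nicosia, and Pardalos concerns the union of all top layers of depth $L$. It states that this union is a quasi-Banach space of Hölder functions, and that it grows strictly with $L$ under a trace condition on the domain.

We give a short proof from the Cauchy–Schwarz inequality and the Riesz representation theorem. Its main step is that, for ladder kernels $k_j$ of equal depth and probability weights $p_j$, a single ladder kernel dominates $\sum_j p_j^2k_j$. The proof also strengthens the theorem: the quasi-triangle constant drops to $\sqrt2$, and the hierarchy is strict exactly when the compact domain is infinite. Short proofs of the accompanying variational and statistical theorems are included.

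## 1 Introduction

A function-space model of depth should form a complete linear space at each level, control the regularity of its elements, and gain new functions when a layer is added. When the model is a union of reproducing kernel Hilbert spaces (RKHSs), even closure under addition needs an argument, because two functions may come from unrelated representations.

Mohammadigohari, Di Fatta, Nicosia, and Pardalos [8] establish these properties for *Brownian kernel ladders* (BKLs), which are generated from linear functions by the kernel

$$k^{(\mathrm B)}(s,t)=\frac{|s|+|t|-|s-t|}{2},\qquad s,t\in\mathbb R .$$

Their main structural result [8, Theorem 1] is the subject of this paper.

The longest part of their proof places several ladders inside one. It uses the direct-integral description of an RKHS and Radon–Nikodym derivatives to build an unnormalized ladder, estimates the moments of its layer measures, and then renormalizes it. This is done once for two ladders and again, with depth-dependent weights, for countably many [8, Lemmas C6 and C7]. Strict growth uses, in addition, descriptions of the Brownian RKHS and of its pullbacks [8, Lemmas C4 and C9], smooth cutoffs, and recursive two-sided estimates along a curve.

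We replace these constructions by inequalities between quadratic forms. Suppose a kernel $h$ dominates $p^2h'$. Then unit vectors for $h'$ have norm at most $1/p$ for $h$. Since the Brownian kernel is $1$-homogeneous, renormalizing them costs at most a factor $p$ in the next kernel. Giving them probability $p$ costs a second factor $p$. *The weight $p^2$ therefore reproduces itself from layer to layer.* One induction and one application of Cauchy–Schwarz then give, for the complexity $C_L$,

$$C_L\Big(\sum_j f_j\Big)^{2/3}\le\sum_j C_L(f_j)^{2/3}$$

for finite and infinite sums alike. Linearity, the quasi-triangle inequality, and completeness all follow. Strict growth is witnessed by an explicit sum of powers of the coordinates.

*Relation to Earlier Ladder and Kernel Arguments.* The closest work is [8]. From it we take the Hölder induction, the idea of mixing layer measures and projecting them onto the sphere, and the idea of iterating a power slightly larger than $1/2$. Chen [2] earlier proved a quasi-Banach theorem for neural Hilbert ladders, and Ongie and Parhi [9] obtain quasi-Banach spaces from weight-decay costs. Later work on BKLs treats a different, path-based hierarchy under a local non-degeneracy condition [6]. It also dominates all ladder Gram matrices on a sample by one matrix, which need not come from a ladder [7]. We know of no proof of the full structure theorem other than that of [8].

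Describing an RKHS through quadratic forms is classical [1, 10]. For the variational theorem we apply Carathéodory's theorem to Gram matrices, a device familiar from kernel learning and deep networks [4, 5]. The $\sqrt{\ln M}$ cost of choosing among $M$ kernels is known from multiple kernel learning [3].

*Contributions.*

1. We prove all of [8, Theorem 1] from three short lemmas, each proved here. No result of [8] is used.
2. We lower the quasi-triangle constant from $2^{1-2^{-L}}$ to $\sqrt2$, and replace the trace condition by a necessary and sufficient condition.
3. We prove existence of regularized empirical minimizers by finite-dimensional compactness, and the Gaussian-complexity bound without Gaussian concentration. Population uniqueness and the oracle inequality follow by standard arguments, which we include to cover all four theorems of [8].

Section 2 fixes notation, Section 3 defines the models, and Section 4 states the results. The proofs are in Appendix A and their lemmas in Appendices B and C. Table 1 lists the dependencies.

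| Result | Content | Uses |
|---|---|---|
| Theorem 1(i) | Hölder and pointwise bounds | Lemma B1 |
| Theorem 1(ii) | quasi-Banach structure | (i), Lemmas B1, B2 |
| Theorem 1(iii) | nesting and strict growth | (i), (ii), Lemma B3 |
| Theorem 2 | existence and uniqueness of minimizers | Theorem 1, Lemmas B1, B4 |
| Theorem 3 | Gaussian complexity | estimate (A.1) |
| Theorem 4 | oracle and excess-risk bounds | (A.1), (A.3), Lemma C2 |

*Table 1. The theorems, numbered as in [8]. Lemma B3 uses Lemma B1 and Theorem 1(i). Lemma B4 uses (A.1) and Lemmas B1 and C1.*

## 2 Notation

Throughout, $\mathcal X\subset\mathbb R^d$ is compact and contains a nonzero point; otherwise no normalized ladder exists. We write $[n]=\{1,\dots,n\}$, and $N_\#\mu$ for the image of a measure $\mu$ under a map $N$.

A kernel is a symmetric positive semidefinite function $k$ on $\mathcal X\times\mathcal X$. Its RKHS is $\mathcal H_k$, with norm $\|\cdot\|_k$ and unit sphere $\mathbb S_k$. We set $\|f\|_k=\infty$ for $f\notin\mathcal H_k$.

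A *test functional* on $S\subseteq\mathcal X$ is a finite real combination $a=\sum_i a_i\delta_{\mathbf x_i}$ with $\mathbf x_i\in S$. By default $S=\mathcal X$. We put

$$a(f)=\sum_i a_if(\mathbf x_i),\qquad k[a]=\sum_{i,j}a_ia_jk(\mathbf x_i,\mathbf x_j).$$

The Brownian pullback along a real function $u$ is $b_u(\mathbf x,\mathbf x')=k^{(\mathrm B)}(u(\mathbf x),u(\mathbf x'))$. Directly from the formula for $k^{(\mathrm B)}$,

$$b_{cu}=c\,b_u\quad\text{for }c\ge0,\tag{2.1}$$

$$b_u[a]=|a(u)|\quad\text{for }a=\delta_{\mathbf x}\text{ and for }a=\delta_{\mathbf x}-\delta_{\mathbf x'}.\tag{2.2}$$

Let $\phi_s=\mathbf 1_{[0,s]}$ for $s\ge0$ and $\phi_s=-\mathbf 1_{[s,0]}$ for $s<0$. In $L^2(\mathbb R)$ we have $\phi_0=0$ and $\|\phi_s-\phi_t\|^2=|s-t|$. Polarization gives $\langle\phi_s,\phi_t\rangle=k^{(\mathrm B)}(s,t)$, so for every test functional

$$b_u[a]=\Big\|\sum_i a_i\phi_{u(\mathbf x_i)}\Big\|_{L^2(\mathbb R)}^2\ge0.\tag{2.3}$$

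## 3 Ladder Kernels and Their Complexity

### 3.1 The Adaptive Envelope

**Definition 1** (ladder kernels, envelope, complexity). Let $\mathcal K_1$ consist of the linear kernel $\mathbf x^\top\mathbf x'$. Let $\mathcal K_{L+1}$ consist of all kernels

$$k=\int_{\mathbb S_h}b_u\,\mathrm d\mu(u),\tag{3.1}$$

where $h\in\mathcal K_L$ and $\mu$ is a Borel probability measure on $\mathbb S_h$. The envelope and its complexity are

$$\mathcal F_L=\bigcup_{k\in\mathcal K_L}\mathcal H_k,\qquad C_L(f)=\inf_{k\in\mathcal K_L}\|f\|_k .$$

**Remark 1.**

1. *Agreement with [8].* The members of $\mathcal K_L$ are exactly the top kernels of canonical $L$-level BKLs. Thus $(\mathcal F_L,C_L)$ is the pair denoted there by $(\widehat{\mathcal H}^{(L)},\widehat C^{(L)})$.
2. *Well-definedness.* Point evaluations are bounded linear functionals, so $u\mapsto b_u(\mathbf x,\mathbf x')$ is continuous and bounded on $\mathbb S_h$. Hence (3.1) exists pointwise, and it is a kernel by (2.3).
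3. *Nonemptiness.* If $\mu$ gives positive mass to a point $w$, then $k\ne0$, because $b_w(\mathbf x,\mathbf x)=|w(\mathbf x)|$. In that case $\mathbb S_k\ne\varnothing$. Using Dirac measures, every $\mathcal K_L$ is therefore nonempty.

### 3.2 Finite Dictionaries

**Definition 2** (dictionary). For a list $\mathfrak M=(k_1,\dots,k_M)$ in $\mathcal K_L$ and $r>0$, put

$$C_{\mathfrak M}(f)=\min_{m\in[M]}\|f\|_{k_m},\qquad \mathcal B_{\mathfrak M,r}=\{f:C_{\mathfrak M}(f)\le r\},\qquad \kappa_M=1+\sqrt{2\ln M}.$$

The dictionary is fixed independently of the sample.

## 4 Results: Structure, Minimization, and Estimation

### 4.1 Analytical Properties of the Envelope

**Theorem 1** (structure of the envelope). *Let $L\ge1$ and $\alpha_L=2^{-(L-1)}$.*

*(i) Regularity. For $f\in\mathcal F_L$ and $\mathbf x,\mathbf x'\in\mathcal X$,*

$$|f(\mathbf x)-f(\mathbf x')|\le C_L(f)\,\|\mathbf x-\mathbf x'\|_2^{\alpha_L},\qquad |f(\mathbf x)|\le C_L(f)\,\|\mathbf x\|_2^{\alpha_L}.$$

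*(ii) Quasi-Banach structure. The pair $(\mathcal F_L,C_L)$ is a quasi-Banach space. The functional $C_L^{2/3}$ is subadditive, and*

$$C_L(f+g)\le\sqrt2\,\big(C_L(f)+C_L(g)\big).$$

*(iii) Growth with depth. One has $\mathcal F_L\subseteq\mathcal F_{L+1}$. If $\mathcal X$ is infinite, there is $f_\star\in\mathcal F_{L+1}\setminus\mathcal F_L$ such that*

$$\inf\{\|f_\star-g\|_\infty: g\in\mathcal F_L,\ C_L(g)\le r\}>0\qquad\text{for every }r>0.\tag{4.1}$$

*If $\mathcal X$ is finite, then $\mathcal F_L=\mathcal F_2$ for all $L\ge2$.*

**Remark 2.**

1. *The trace condition.* In [8], strictness and (4.1) are proved assuming a Lipschitz curve $\gamma:[0,\rho]\to\mathcal X$ and a linear function $u_1$ with $c_1t\le u_1(\gamma(t))\le C_1t$, where $\rho,c_1>0$. Then $u_1$ takes arbitrarily small positive values on $\mathcal X$, so $\mathcal X$ is infinite. Theorem 1 thus contains [8, Theorem 1]. It also covers domains with no nonconstant curves, such as Cantor sets.
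2. *The constant.* The quasi-triangle constant in [8] is $2^{1-2^{-L}}$, which exceeds $\sqrt2$ for every $L\ge2$.

### 4.2 Variational and Statistical Properties

Let $L\ge2$ and $\mathcal Y\subseteq\mathbb R$. Let $\nu$ be a probability measure on $\mathcal X\times\mathcal Y$ with input marginal $\nu_X$. For a Borel loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ and a sample $(\mathbf x_i,y_i)_{i=1}^n$, write

$$\mathcal R(f)=\int\ell(f(\mathbf x),y)\,\mathrm d\nu,\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\ell(f(\mathbf x_i),y_i).$$

#### 4.2.1 Minimizers

**Theorem 2** (existence and uniqueness). *Suppose $\ell$ is bounded below and continuous in its first argument.*

*(i) For every sample and every $\lambda>0$, the objective $J_n=\mathcal R_n+\lambda C_L$ attains its minimum on $\mathcal F_L$.*

*(ii) Suppose also that each $\ell(\cdot,y)$ is strictly convex and that $\mathcal R(0)<\infty$. Then any two minimizers of $\mathcal R$ on $\mathcal F_L$ agree $\nu_X$-almost everywhere. They agree everywhere if $\operatorname{supp}\nu_X=\mathcal X$.*

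#### 4.2.2 Gaussian Complexity

For a standard Gaussian vector $\varepsilon\in\mathbb R^n$, let $\widehat{\mathcal G}_n(\mathcal B)=\mathbb E_\varepsilon\sup_{f\in\mathcal B}\frac1n\sum_i\varepsilon_if(\mathbf x_i)$. Let $\mathcal G_n(\mathcal B)$ be its mean over independent inputs $X_1,\dots,X_n$ with law $\nu_X$.

**Theorem 3** (Gaussian complexity of a dictionary). *One has*

$$\widehat{\mathcal G}_n(\mathcal B_{\mathfrak M,r})\le\frac{r\kappa_M}{\sqrt n}\Big(\max_i\|\mathbf x_i\|_2^2\Big)^{2^{-L}},\qquad \mathcal G_n(\mathcal B_{\mathfrak M,r})\le\frac{r\kappa_M}{\sqrt n}\Big(\mathbb E\max_i\|X_i\|_2^2\Big)^{2^{-L}}.$$

*For $M\ge2$, the factor $\kappa_M$ can be lowered to $\sqrt{2\ln(2M)}$.*

#### 4.2.3 Oracle and Excess-Risk Bounds

**Theorem 4** (excess risk over a dictionary). *Let $B=\sup_{\mathcal X}\|\mathbf x\|_2^2$, $A\ge rB^{2^{-L}}$, and $\lambda\ge0$. Suppose that on $[-A,A]\times\mathcal Y$ the loss is bounded and is $L_\ell$-Lipschitz in its first argument. Then $\mathcal R_n+\lambda C_{\mathfrak M}$ has a minimizer on $\mathcal B_{\mathfrak M,r}$. For $\delta\in(0,1)$ put*

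$$\Lambda=8L_\ell B^{2^{-L}}\,\frac{\kappa_M+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

*With probability at least $1-\delta$ over a sample from $\nu^n$, every minimizer $\hat f$ satisfies*

$$\mathcal R(\hat f)\le\inf_{f\in\mathcal B_{\mathfrak M,r}}\{\mathcal R(f)+\lambda C_{\mathfrak M}(f)\}+r\Lambda\le\inf_{f\in\mathcal B_{\mathfrak M,r}}\mathcal R(f)+r(\Lambda+\lambda).$$

## 5 Conclusion

Each part of the structure theorem reflects one identity for the Brownian kernel. The increment identity (2.2) gives regularity, homogeneity (2.1) gives the quasi-Banach structure, and the $L^2$ representation (2.3) gives growth with depth. No description of the individual layer spaces is needed. We do not claim that the exponent $2/3$ is optimal at a given depth.

## Appendix A Proofs

### A.1 Proof of Theorem 1(i)

Let $(a,D)$ be either $(\delta_{\mathbf x},\|\mathbf x\|_2)$ or $(\delta_{\mathbf x}-\delta_{\mathbf x'},\|\mathbf x-\mathbf x'\|_2)$. The linear kernel has $\sqrt{k[a]}=D$. If $k$ arises from $h$ as in (3.1), then (2.2) and Lemma B1 give

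$$k[a]=\int_{\mathbb S_h}|a(u)|\,\mathrm d\mu(u)\le\sqrt{h[a]}.$$

By induction,

$$\sqrt{k[a]}\le D^{\alpha_L}\qquad\text{for all }k\in\mathcal K_L.\tag{A.1}$$

Lemma B1 now gives $|a(f)|\le\|f\|_kD^{\alpha_L}$ whenever $f\in\mathcal H_k$. Take the infimum over such $k$. ∎

### A.2 Proof of Theorem 1(ii)

**Step 1** (sums). Let $(f_j)$ be a finite or countable family in $\mathcal F_L$ with $\sum_jC_L(f_j)^{2/3}<\infty$. Choose numbers $c_j>C_L(f_j)$ with $s=\sum_jc_j^{2/3}<\infty$, and kernels $k_j\in\mathcal K_L$ with $\|f_j\|_{k_j}\le c_j$. Let $k\in\mathcal K_L$ be given by Lemma B2 for the weights $p_j=c_j^{2/3}/s$. For every test functional $a$,

$$\sum_j|a(f_j)|\overset{(a)}{\le}\sum_jc_j\sqrt{k_j[a]}\overset{(b)}{\le}\Big(\sum_j\frac{c_j^2}{p_j^2}\Big)^{1/2}\Big(\sum_jp_j^2k_j[a]\Big)^{1/2}\overset{(c)}{\le}s^{3/2}\sqrt{k[a]}.$$

Here (a) is Lemma B1, (b) is Cauchy–Schwarz, and (c) uses $c_j^2/p_j^2=s^2c_j^{2/3}$ and the choice of $k$.

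Taking $a=\delta_{\mathbf x}$ shows that $\sum_jf_j$ converges absolutely at every point. Lemma B1 then gives $\|\sum_jf_j\|_k\le s^{3/2}$. Since $s$ can be arbitrarily close to $\sum_jC_L(f_j)^{2/3}$,

$$\sum_jf_j\in\mathcal F_L,\qquad C_L\Big(\sum_jf_j\Big)^{2/3}\le\sum_jC_L(f_j)^{2/3}.\tag{A.2}$$

**Step 2** (quasi-norm). Closure under scalar multiples and absolute homogeneity are inherited from the spaces $\mathcal H_k$. By (i), $C_L(f)=0$ forces $f=0$. The two-term case of (A.2) gives closure under addition and, by convexity of $t\mapsto t^{3/2}$,

$$C_L(f+g)\le\big(C_L(f)^{2/3}+C_L(g)^{2/3}\big)^{3/2}\le\sqrt2\,\big(C_L(f)+C_L(g)\big).$$

It also shows that $C_L(f-g)^{2/3}$ is a metric.

**Step 3** (completeness). A Cauchy sequence has a subsequence $(g_j)_{j\ge1}$ with $C_L(g_{j+1}-g_j)^{2/3}\le2^{-j}$. By (A.2), the function $g=g_1+\sum_{j\ge1}(g_{j+1}-g_j)$ lies in $\mathcal F_L$. Applying (A.2) to the tails gives $C_L(g-g_m)^{2/3}\le2^{1-m}$. The subsequence converges, and hence so does the Cauchy sequence. ∎

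### A.3 Proof of Theorem 1(iii)

Lemma B3 with $\psi(t)=t$ gives $\mathcal F_L\subseteq\mathcal F_{L+1}$.

**Step 1** (the witness). Suppose $\mathcal X$ is infinite. By compactness it has an accumulation point $\mathbf z\in\mathcal X$. Fix $\beta\in(2^{-L},\alpha_L)$ and put $\theta=\beta^{1/L}\in(\frac12,1)$. For each $c\in\mathbb R$, Lemma B3 applies to

$$\psi_c(t)=|t+c|^\theta-|c|^\theta,$$

because $|\psi_c'(t)|=\theta|t+c|^{\theta-1}$ is locally square integrable.

For a coordinate $i\in[d]$ and $q>0$, let $v_{i,q}(\mathbf x)=|x_i-z_i|^q-|z_i|^q$. Then

$$v_{i,\theta}(\mathbf x)=\psi_{-z_i}(x_i),\qquad v_{i,\theta q}=\psi_{|z_i|^q}\circ v_{i,q}.$$

The coordinate functions lie in $\mathcal F_1$ and $\theta^L=\beta$, so $L$ applications of Lemma B3 give $v_{i,\beta}\in\mathcal F_{L+1}$. By (ii),

$$f_\star=\sum_{i=1}^dv_{i,\beta}\in\mathcal F_{L+1}.$$

**Step 2** (separation). Since $t\mapsto t^{\beta/2}$ is subadditive on $[0,\infty)$,

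$$f_\star(\mathbf x)-f_\star(\mathbf z)=\sum_i|x_i-z_i|^\beta\ge\|\mathbf x-\mathbf z\|_2^\beta .$$

If $C_L(g)\le r$, part (i) therefore gives, for all $\mathbf x\in\mathcal X$,

$$2\|f_\star-g\|_\infty\ge(f_\star-g)(\mathbf x)-(f_\star-g)(\mathbf z)\ge\|\mathbf x-\mathbf z\|_2^\beta-r\|\mathbf x-\mathbf z\|_2^{\alpha_L}.$$

The right side does not depend on $g$. As $\beta<\alpha_L$, it is positive for $\mathbf x\ne\mathbf z$ close enough to $\mathbf z$. This proves (4.1). Since $r$ is arbitrary, $f_\star\notin\mathcal F_L$.

**Step 3** (finite domains). Suppose $\mathcal X$ is finite, and choose a linear function $u$ that is injective on $\mathcal X\cup\{\mathbf 0\}$. By (i), any $f\in\mathcal F_L$ vanishes at $\mathbf 0$ if $\mathbf 0\in\mathcal X$. Interpolation gives a continuous piecewise linear $\psi$ with $\psi(0)=0$ and $f=\psi\circ u$. Lemma B3 yields $f\in\mathcal F_2$. ∎

### A.4 Proof of Theorem 2

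*(i)* Let $S$ be the set of sample inputs and let $(f_m)$ be a minimizing sequence. Since $\ell$ is bounded below and $J_n(0)<\infty$, the numbers $C_L(f_m)$ are bounded. By Theorem 1(i), so are the vectors $f_m|_S$. Pass to a subsequence with $C_L(f_m)\to c$ and $f_m|_S\to v$. Choose $k_m\in\mathcal K_L$ with $f_m\in\mathcal H_{k_m}$ and $\|f_m\|_{k_m}\to c$.

Take the kernel $k$ and the further subsequence from Lemma B4. Letting $m\to\infty$ in $|a(f_m)|\le\|f_m\|_{k_m}\sqrt{k_m[a]}$ gives $|a(v)|\le c\sqrt{k[a]}$ for all test functionals on $S$. By Lemma B1, $v=f|_S$ for some $f$ with $\|f\|_k\le c$. Continuity of the loss gives

$$J_n(f)\le\mathcal R_n(f)+\lambda c=\lim_mJ_n(f_m)=\inf J_n.$$

*(ii)* Let $f,g$ be minimizers. Their common risk is finite, and $(f+g)/2\in\mathcal F_L$. The function

$$\tfrac12\ell(f(\mathbf x),y)+\tfrac12\ell(g(\mathbf x),y)-\ell\big(\tfrac12f(\mathbf x)+\tfrac12g(\mathbf x),y\big)$$

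is nonnegative by convexity and has nonpositive integral by minimality. It therefore vanishes $\nu$-almost everywhere, and strict convexity gives $\nu_X(f\ne g)=0$. The set $\{f\ne g\}$ is open in $\mathcal X$ by Theorem 1(i), so it is empty when $\nu_X$ has full support. ∎

### A.5 Proof of Theorem 3

Put $\rho=(\max_i\|\mathbf x_i\|_2^2)^{2^{-L}}$, and let $K_m$ be the Gram matrix of $k_m$ on the sample. The reproducing property and (A.1) give, for every $\varepsilon\in\mathbb R^n$,

$$\sup_{\|f\|_{k_m}\le r}\sum_i\varepsilon_if(\mathbf x_i)=r\sqrt{\varepsilon^\top K_m\varepsilon},\qquad \operatorname{tr}K_m\le n\rho^2.\tag{A.3}$$

If $\rho=0$, the empirical complexity vanishes. Otherwise it equals $r\rho n^{-1/2}\,\mathbb E\max_mZ_m$, where $Z_m=\sqrt{\varepsilon^\top K_m\varepsilon/(n\rho^2)}$.

Fix $m$. Diagonalizing $K_m$ gives $Z_m^2\le\sum_iw_i\xi_i^2$, with standard Gaussians $\xi_i$ and weights $w_i\ge0$ summing to $1$. In particular $\mathbb EZ_m\le1$, which settles $M=1$.

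For $t>0$, the function $s\mapsto\cosh(t\sqrt s)$ has a power series with nonnegative coefficients. It is thus increasing and convex on $[0,\infty)$, and

$$\mathbb E\cosh(tZ_m)\le\sum_iw_i\,\mathbb E\cosh(t\xi_i)=e^{t^2/2}.$$

By Jensen's inequality,

$$\exp\big(t\,\mathbb E\max_mZ_m\big)\le\sum_m2\,\mathbb E\cosh(tZ_m)\le2Me^{t^2/2}.$$

The choice $t=\sqrt{2\ln(2M)}$ gives $\mathbb E\max_mZ_m\le\sqrt{2\ln(2M)}$. For $M\ge2$ this is less than $\kappa_M$, since $2\ln2<1+2\sqrt{2\ln M}$. The bound on $\mathcal G_n$ follows from concavity of $s\mapsto s^{2^{-L}}$. ∎

### A.6 Proof of Theorem 4

Put $D=rB^{2^{-L}}$. By (A.1), every $f\in\mathcal B_{\mathfrak M,r}$ has $\|f\|_\infty\le D\le A$.

**Step 1** (existence). Orthogonal projection onto $\operatorname{span}\{k_m(\cdot,\mathbf x_i):i\in[n]\}$ preserves sample values and does not increase $\|\cdot\|_{k_m}$. By finite-dimensional compactness, $\mathcal R_n+\lambda\|\cdot\|_{k_m}$ attains its minimum on the radius-$r$ ball of $\mathcal H_{k_m}$. The best of these $M$ minimizers minimizes $\mathcal R_n+\lambda C_{\mathfrak M}$ on $\mathcal B_{\mathfrak M,r}$.

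**Step 2** (deviation). By (A.3) and Jensen's inequality, each of the $M$ balls has Rademacher complexity at most $D/\sqrt n$. Apply Lemma C2 to each ball and each of the functions $\pm(\ell(t,y)-\ell(0,y))$, with $\eta=\delta/(2M)$. With probability at least $1-\delta$, all $f\in\mathcal B_{\mathfrak M,r}$ satisfy

$$\big|(\mathcal R-\mathcal R_n)(f)-(\mathcal R-\mathcal R_n)(0)\big|\le\frac{L_\ell D}{\sqrt n}\Big(2+\sqrt{2\ln(4M/\delta)}\Big)\le\frac{r\Lambda}{2}.$$

The last step uses subadditivity of the square root and $\sqrt{2\ln4}<2$. On this event, optimality of $\hat f$ gives

$$\mathcal R(\hat f)-\mathcal R(f)\le\mathcal R_n(\hat f)-\mathcal R_n(f)+r\Lambda\le\lambda C_{\mathfrak M}(f)+r\Lambda .$$

Both claims follow, the second because $C_{\mathfrak M}(f)\le r$. ∎

## Appendix B Internal Lemmas

Theorem 1 needs only Lemmas B1–B3. The first is classical [1, 10], and we include its proof.

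**Lemma B1** (membership criterion). *Let $k$ be a kernel, $S\subseteq\mathcal X$, and $c\ge0$. A function $v:S\to\mathbb R$ extends to some $f\in\mathcal H_k$ with $\|f\|_k\le c$ if and only if*

$$|a(v)|\le c\sqrt{k[a]}\qquad\text{for every test functional }a\text{ on }S.$$

*Proof.* The vector $k_a=\sum_ia_ik(\cdot,\mathbf x_i)$ satisfies $\|k_a\|_k^2=k[a]$ and $\langle f,k_a\rangle_k=a(f)$. Necessity is thus Cauchy–Schwarz. Conversely, the inequality makes $k_a\mapsto a(v)$ a well-defined linear functional of norm at most $c$ on a subspace of $\mathcal H_k$. By the Riesz theorem on the closure of this subspace, it is represented by some $f$ with $\|f\|_k\le c$. Taking $a=\delta_{\mathbf x}$ gives $f|_S=v$. ∎

**Lemma B2** (domination with squared weights). *Let $(k_j)$ be a finite or countable family in $\mathcal K_L$, and let $p_j>0$ with $\sum_jp_j=1$. There is $k\in\mathcal K_L$ such that*

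$$k[a]\ge\sum_jp_j^2\,k_j[a]\qquad\text{for every test functional }a.$$

*Proof.* We use induction on $L$. For $L=1$ the linear kernel works, since $\sum_jp_j^2\le1$.

For $L\ge2$, write $k_j=\int b_u\,\mathrm d\mu_j(u)$, where $\mu_j$ is a probability measure on $\mathbb S_{h_j}$ and $h_j\in\mathcal K_{L-1}$. By induction there is $h\in\mathcal K_{L-1}$ with $h[a]\ge p_j^2h_j[a]$ for all $j$ and $a$. Lemma B1 then gives

$$\|u\|_h\le\|u\|_{h_j}/p_j\qquad\text{for }u\in\mathcal H_{h_j}.$$

So the inclusion $\mathcal H_{h_j}\subseteq\mathcal H_h$ is continuous, and $0<\|u\|_h\le1/p_j$ on $\mathbb S_{h_j}$. The map $N(u)=u/\|u\|_h$ is therefore continuous from $\mathbb S_{h_j}$ to $\mathbb S_h$, and

$$\mu=\sum_jp_j\,N_\#\mu_j$$

is a Borel probability measure on $\mathbb S_h$. Its kernel $k$ lies in $\mathcal K_L$. By (2.1) and (2.3),

$$k[a]=\sum_jp_j\int\frac{b_u[a]}{\|u\|_h}\,\mathrm d\mu_j(u)\ge\sum_jp_j^2\,k_j[a].\qquad∎$$

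**Lemma B3** (composition). *Let $\psi(t)=\int_0^t\psi'(s)\,\mathrm ds$ with $\psi'\in L^2_{\mathrm{loc}}(\mathbb R)$. If $u\in\mathcal F_L$, then $\psi\circ u\in\mathcal F_{L+1}$.*

*Proof.* If $u=0$, then $\psi\circ u=0$. Otherwise choose $h\in\mathcal K_L$ with $q=\|u\|_h\in(0,\infty)$. The Dirac measure at $u/q$ gives the kernel $k=b_u/q\in\mathcal K_{L+1}$.

By Theorem 1(i), $R=\|u\|_\infty$ is finite, so $G=\psi'\mathbf 1_{[-R,R]}$ lies in $L^2(\mathbb R)$. Moreover $\psi(u(\mathbf x))=\langle G,\phi_{u(\mathbf x)}\rangle$. Cauchy–Schwarz and (2.3) give

$$|a(\psi\circ u)|\le\|G\|_{L^2}\sqrt{b_u[a]}=\sqrt q\,\|G\|_{L^2}\sqrt{k[a]}.$$

Hence $\psi\circ u\in\mathcal H_k$ by Lemma B1. ∎

The last lemma is used only for Theorem 2(i). It takes the place of the argument with weak limits of measures on function spaces in [8, Lemma C10].

**Lemma B4** (compactness on a finite set). *Let $S\subseteq\mathcal X$ be finite and let $(k_m)$ be a sequence in $\mathcal K_L$. There are a nonzero $k\in\mathcal K_L$ and a subsequence along which $\limsup_mk_m[a]\le k[a]$ for every test functional $a$ on $S$.*

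*Proof.* For $L=1$, take the linear kernel. For $L\ge2$, let $k_m$ arise from $h_m\in\mathcal K_{L-1}$ as in (3.1). By induction, pass to a subsequence on which the conclusion holds for $(h_m)$, with a nonzero $h\in\mathcal K_{L-1}$.

By Lemma B1, the restrictions to $S$ of the unit ball of $\mathcal H_{h_m}$ form the closed set

$$E_m=\{v\in\mathbb R^S:|a(v)|\le\sqrt{h_m[a]}\text{ for all }a\text{ on }S\}.$$

By (A.1), these sets are bounded uniformly in $m$. The matrix $k_m|_{S\times S}$ is an average over the compact set $\{b_v:v\in E_m\}$. With $Q=|S|^2+1$, Lemma C1 writes it as a convex combination $\sum_{i=1}^Qt_{m,i}\,b_{v_{m,i}}$ with $v_{m,i}\in E_m$.

Pass to a further subsequence with $t_{m,i}\to t_i$ and $v_{m,i}\to v_i$ for each $i$. Then $|a(v_i)|\le\sqrt{h[a]}$ for all $a$ on $S$. By Lemma B1, and because $\mathbb S_h\neq\varnothing$, we can write $v_i=s_iw_i|_S$ with $s_i\in[0,1]$ and $w_i\in\mathbb S_h$. The kernel $k=\sum_it_ib_{w_i}$ lies in $\mathcal K_L$ and is nonzero by Remark 1. For every $a$ on $S$,

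$$\lim_mk_m[a]=\sum_it_is_i\,b_{w_i}[a]\le k[a].\qquad∎$$

## Appendix C External Lemmas

Neither statement is used for Theorem 1 or Theorem 3.

**Lemma C1** (Carathéodory; see [11, Theorems 17.1 and 17.2]). *If $T\subset\mathbb R^q$ is compact, its convex hull is compact and consists of the convex combinations of $q+1$ points of $T$. In particular, the mean of any probability measure on $T$ is such a combination.*

**Lemma C2** (Rademacher bound with contraction; [12, Theorem 26.5 and Lemma 26.9]). *Let $\mathcal B$ be a class of continuous functions $\mathcal X\to[-D,D]$. Suppose its Rademacher complexity $\mathbb E_\sigma\sup_{f\in\mathcal B}\frac1n\sum_i\sigma_if(\mathbf x_i)$, with independent uniform signs $\sigma_i$, is at most $\tau$ for every sample. Let $\varphi$ be Borel, with $\varphi(0,y)=0$ and $\varphi(\cdot,y)$ being $L_\ell$-Lipschitz on $[-D,D]$ for every $y$. For $\eta\in(0,1)$, with probability at least $1-\eta$ over a sample from $\nu^n$, all $f\in\mathcal B$ satisfy*

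$$\int\varphi(f(\mathbf x),y)\,\mathrm d\nu-\frac1n\sum_i\varphi(f(\mathbf x_i),y_i)\le2L_\ell\tau+L_\ell D\sqrt{\frac{2\ln(2/\eta)}{n}}.$$
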